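# Canonical Nonlinear Balanced Truncation with Dimension-Free, Near-Optimal Error Bounds for Small Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nonlinear balanced truncation that is determined by the input-output map alone, and we bound its error. The setting is an analytic control-affine system, such as a polynomial one, whose linearization is exponentially stable and has a gap after the $r$th Hankel singular value. Suppose that some nonlinear model with $r$ states has $L_2$ error gain $\varepsilon$ on a sufficiently small ball of inputs. We prove that our model, also with $r$ states, then has error gain $O(\varepsilon\log^6(e+1/\varepsilon))$ on the same ball. The constant and the admissible radius depend on $r$, the gap, and bounds on the system and its linear reduced model. They do not depend on the state dimension or on the norm of the state matrix. The construction never forms the past energy function. For a reaction-diffusion equation with $n$ modes, we show that the input radius on which Taylor polynomials of that function are accurate shrinks exponentially in $n$ at every fixed degree. The construction and the error bound extend to $\mathcal H_\infty$ balancing with $\gamma>1$, with the error measured on normalized coprime factors.

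## I. Introduction

A reduced-order model (ROM) is most useful for control when its error is known. For linear systems, balanced truncation (BT) [1] provides such a model. It depends only on the transfer function, and its error lies between the first neglected Hankel singular value and twice the sum of the neglected ones [2].

Scherpen extended BT to control-affine systems by replacing the Gramians with energy functions that solve Hamilton-Jacobi-Bellman (HJB) equations [3]–[5]. Fujimoto and Scherpen connected this theory to the nonlinear Hankel operator and showed that truncation preserves the energy functions [6], [7]. Taylor series methods [8]–[10] made it computable. Corbin and Kramer [11] compute degree-$d$ energy functions of general polynomial systems in $O(dn^{d+1})$ operations, and later work builds the balancing transformation and the ROM from them [12], [13].

Three difficulties remain.

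1. An a priori error bound for this form of BT is missing. It is listed as an open problem in [14].
2. The balancing transformation is not unique [12, Rem. 5], [15], and neither is the ROM.
3. The theory holds on a neighborhood of unspecified size, which may vanish as a mesh is refined.

Error bounds are available for other forms of balancing. Generalized incremental and differential balancing [16], [17] obtain them from Gramian inequalities and structural assumptions. Redmann [18] obtains one for Gramian-based reduction of quadratic-bilinear systems, in the tradition of [19]. Krener [9] gives local error estimates, and the idea of judging a projection by the outputs it produces comes from his work. To our knowledge, none of these results compares a ROM with the best nonlinear model of the same order.

This article makes three contributions.

- We single out one balanced truncation through a nonlinear eigenvalue problem for the Hankel operator. It is independent of coordinates, needs no minimality, and is analytic on a dimension-free ball (Theorem 1).
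- We prove that its error is optimal among all nonlinear models of the same order, up to a constant and a logarithmic factor (Theorem 2). Other balanced truncations can fail to have this property, and the neglected singular value functions cannot bound the error (Section IV).
- We show that Taylor polynomials of the past energy can be accurate only on an exponentially small set, even when Theorems 1 and 2 hold uniformly in the mesh (Theorem 3 and Corollary 2).

Theorems 1 and 2 assume exponential stability, a singular value gap, and small inputs. Their constants deteriorate as the gap closes. They therefore concern a fixed reduced order, uniformly in the full order, and say nothing about $r\to\infty$ at a fixed input amplitude.

Section II fixes notation and reviews the energy functions. Section III contains the construction, the error bound, and an algorithm. Sections IV and V treat small examples and a semidiscretized PDE, and Section VI concludes.

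## II. Preliminaries and Background

### A. Notation and Standing Assumptions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad f(x)=Ax+F(x),\tag{1}$$
with $n$ states, $m$ inputs, and $p$ outputs. Here $F(0)=0$, $DF(0)=0$, $h(0)=0$, and we put $B=g(0)$, $C=Dh(0)$. The state space may carry any inner-product norm $|\cdot|$, for example a discrete Sobolev norm.

For signals, $\|\cdot\|$ is the $L_2$ norm, $\partial_t$ is the time derivative, $[\,\cdot\,]_0$ is the value at time zero, and $H^1$ is the usual Sobolev space. Adjoints are written $^\top$ and are extended complex-linearly.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $(A,B,C)$, and let $r$ be the reduced order. One number $K\ge\max\{m,p,r\}$ collects all bounds.

**Assumption 1.** The maps $F,g,h$ are holomorphic and bounded by $K$ on the complex ball $|x|<1/K$, and $\|e^{At}\|\le Ke^{-t/K}$ for $t\ge0$.

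**Assumption 2.** We have $\sigma_r-\sigma_{r+1}\ge1/K$. The state matrix $A_r$ of the order-$r$ linear BT, in balanced coordinates, satisfies $\|A_r\|\le K$ and $\|e^{A_rt}\|\le Ke^{-t/K}$.

Neither $n$ nor $\|A\|$ is restricted. Every polynomial system with $A$ Hurwitz and $\sigma_r>\sigma_{r+1}$ satisfies both assumptions for some $K$. For a family of discretizations, a common $K$ requires the input, output, and nonlinear terms to stay bounded in the chosen norm.

We write $c_K,C_K$ for positive constants that depend only on $K$, and $a\lesssim b$ for $a\le C_Kb$. A real map between Banach spaces is **regular** if it extends holomorphically to a complex ball of radius $c_K$ about the origin and is bounded there by $C_K$. We use three standard facts, which follow from Cauchy's estimates and the contraction principle.

- Derivatives of regular maps are regular.
- Compositions of regular maps are regular if the inner map vanishes at zero.
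- If $\mathcal F(a,b)$ is regular, $\mathcal F(0,0)=0$, and $\|\partial_b\mathcal F(0,0)^{-1}\|\lesssim1$, then $\mathcal F=0$ has a unique small solution $b(a)$, and it is regular.

### B. Energy Functions and the Hankel Operator

Let $X(v)$ be the state reached at time zero from $x(-\infty)=0$ under the input $v\in L_2(-\infty,0)$. Let $O(x,w)$ be the output on $[0,\infty)$ from the initial state $x$ under the input $w$, and put $O(x)=O(x,0)$. The Hankel operator and the past and future energies are
$$\Gamma=O\circ X,\qquad \mathcal E^-(x)=\inf_{X(v)=x}\tfrac12\|v\|^2,\qquad \mathcal E^+(x)=\tfrac12\|O(x)\|^2.\tag{2}$$
When smooth, the energies solve the case $\eta=0$ of
$$(\nabla\mathcal E^-)^\top f+\tfrac12|g^\top\nabla\mathcal E^-|^2-\tfrac\eta2|h|^2=0,\tag{3}$$
$$(\nabla\mathcal E^+)^\top f-\tfrac\eta2|g^\top\nabla\mathcal E^+|^2+\tfrac12|h|^2=0.\tag{4}$$
They are the solutions that vanish at zero and make $-f-gg^\top\nabla\mathcal E^-$ and $f-\eta gg^\top\nabla\mathcal E^+$ asymptotically stable. The choice $\eta=1-\gamma^{-2}$ gives the $\mathcal H_\infty$ energies $\mathcal E_\gamma^\pm$ [5]. We take $\eta=0$ except in Section III-D.

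If $(A,B)$ is controllable, then $X$ is a submersion at zero. For small $x$, the minimizer in (2) is then given by the unique small solution of the Lagrange conditions
$$v=DX(v)^\top\lambda,\qquad X(v)=x,\tag{5}$$
and $\nabla\mathcal E^-(x)=\lambda$.

**Definition 1.** Let $(z,\tilde z)\in\mathbb R^r\times\mathbb R^{n-r}$ be local analytic coordinates in which
$$\mathcal E^\pm=\mathcal E_1^\pm(z)+\mathcal E_2^\pm(\tilde z),\tag{6}$$
with $z$ carrying $\sigma_1,\dots,\sigma_r$. Setting $\tilde z=0$ in the equations for $\dot z$ and $y$ gives a *balanced truncation*.

The input-normal/output-diagonal coordinates of [7, Thm. 8] are of this kind. In them, $\mathcal E^-=\frac12\sum\zeta_i^2$ and $\mathcal E^+=\frac12\sum\sigma_i(\zeta_i)^2\zeta_i^2$, where the $\sigma_i(\cdot)$ are the singular value functions.

**Definition 2.** An *$r$-state model* is a system $\dot\zeta=\tilde f(\zeta)+\tilde g(\zeta)u$, $\tilde y=\tilde h(\zeta,u)$ on an open subset of $\mathbb R^r$. It has a fixed initial state, locally Lipschitz $\tilde f,\tilde g$, and global solutions for $\|u\|\le\rho$. Its *error* is the least $\varepsilon$ such that
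$$\|y-\tilde y\|\le\varepsilon\|u\|\quad\text{for all }u\in L_2(0,\infty)\text{ with }\|u\|\le\rho,$$
where $y$ is the output of (1) from $x(0)=0$. The infimum of the error over all $r$-state models is $\varepsilon_r(\rho)$.

No bounds are imposed on the competing models.

## III. Canonical Balanced Truncation for Control-Affine Systems

### A. Main Results: Construction and Error Bound

Put $X_1=DX(0)$, $\Gamma_1=D\Gamma(0)$, and $T_0=\Gamma_1^\top\Gamma_1$. Let the $r$ columns of $V$ be orthonormal past inputs with $T_0V=V\Sigma^2$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Define
$$\bar\Gamma(v)=\int_0^1D\Gamma(tv)\,dt,\qquad T(v)=D\Gamma(v)^\top\bar\Gamma(v).\tag{7}$$
Since $\bar\Gamma(v)v=\Gamma(v)$, the singular vectors of Fujimoto and Scherpen [6] are the inputs $v$ that are eigenvectors of $T(v)$. We ask instead that $v$ lie in the dominant $r$-dimensional invariant subspace of $T(v)$. For $z\in\mathbb R^r$, we therefore seek $r$ past inputs $N(z)$ and an $r\times r$ matrix $\Lambda(z)$ with
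$$T(Nz)\,N=N\Lambda,\qquad V^\top N=I.\tag{8}$$
From the solution we form
$$\iota(z)=N(z)z,\quad \Phi=X\circ\iota,\quad S=\bar\Gamma(\iota)N,\quad \Psi=DO(\Phi)^\top S,\quad M=\Psi^\top D\Phi.\tag{9}$$
The **canonical ROM** is $\dot z=\hat f(z)+\hat g(z)u$, $\hat y=\hat h(z)$, $z(0)=0$, where
$$\hat f=M^{-1}\Psi^\top f(\Phi),\qquad \hat g=M^{-1}\Psi^\top g(\Phi),\qquad \hat h=h(\Phi).\tag{10}$$

**Theorem 1 (Canonical balanced truncation).** *Under Assumptions 1 and 2, equation (8) has a unique solution with $N$ near $V$ for $|z|\le c_K$, and all maps in (9) and (10) are regular. Moreover:*

*(a) Up to an orthogonal change of $z$, the ROM depends only on $\Gamma$. Its linearization is the linear BT of $(A,B,C)$.*

*(b) The energy functions of the ROM are $\hat{\mathcal E}^-=\frac12\|\iota\|^2$ and $\hat{\mathcal E}^+=\mathcal E^+\circ\Phi$.*

*(c) If $(A,B)$ is controllable, the ROM is a balanced truncation on some neighborhood of the origin, which may depend on the system. If in addition the $\sigma_i$ are positive and distinct, it is equivalent to the truncation of an input-normal/output-diagonal realization.*

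To state the error bound, we assign a reduced state to each small output signal $y$. Let $\varpi(y)$ be the small solution $z$ of
$$S(z)^\top\big(y-S(z)z\big)=0,\tag{11}$$
and put $\pi(x)=\varpi(O(x))$. Define
$$\theta_r(\rho)=\frac1\rho\sup_{\|v\|^2+\|w\|^2\le\rho^2}\big\|O(X(v),w)-O(\Phi(\pi(X(v))),w)\big\|.\tag{12}$$
This measures the effect of projecting the state a single time. For a linear system it equals $\sigma_{r+1}$.

**Theorem 2 (Near-optimal error bound).** *Under Assumptions 1 and 2, there is $\rho_0>0$, depending only on $K$, with the following property. For $0<\rho\le\rho_0$, the canonical ROM is an $r$-state model, and its error $\hat\varepsilon_r=\hat\varepsilon_r(\rho)$ satisfies*
$$c_K\,\theta_r\le\varepsilon_r\le\hat\varepsilon_r\le C_K\,\theta_r\log^6(e+1/\theta_r),\tag{13}$$
$$\hat\varepsilon_r\le C_K\,\varepsilon_r\log^6(e+1/\varepsilon_r).\tag{14}$$
*All quantities are taken at the same radius $\rho$, and $t\log^6(e+1/t)$ is read as zero at $t=0$.*

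### B. Proof of Theorem 1

We first collect estimates that do not involve $\|A\|$.

**Lemma 1.** *Under Assumption 1, the maps $X$, $O$, and $\Gamma$ are regular. Let $x$ be a trajectory with initial state and input of norm at most $c_K$. Let $\tilde x$ satisfy $|\tilde x|\le c_K$ and solve the same equation with an added forcing $\varrho$. Then, for $t\ge a$,*
$$|x(t)-\tilde x(t)|\lesssim e^{-(t-a)/(2K)}|x(a)-\tilde x(a)|+\int_a^t|\varrho|.\tag{15}$$

*Proof.* Convolution with $e^{At}$ maps $L_2$ into the continuous functions in $L_2\cap L_\infty$, with norm $\lesssim1$. The map $(x,w)\mapsto F(x)+g(x)w$ is regular from $(L_2\cap L_\infty)\times L_2$ to $L_2$, and its $x$-derivative vanishes at zero. The implicit function theorem, applied to the variation-of-constants formula on either half-line, shows that the trajectory is a regular function of the data.

The difference $x-\tilde x$ solves a linear equation whose matrix differs from $A$ by $\lesssim|x|+|\tilde x|+|w|$. By Gronwall's inequality and $\int_a^t|w|\le\|w\|\sqrt{t-a}$, its transition matrix is $\lesssim e^{-(t-a)/(2K)}$ when $c_K$ is small. This gives (15). ∎

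For $v\in H^1$ with small $L_2$ norm and $x=X(v)$, we have
$$f(x)+g(x)[v]_0=DX(v)\partial_tv,\qquad \partial_tO(x)=DO(x)f(x),\qquad [DX(v)^\top\lambda]_0=g(x)^\top\lambda.\tag{16}$$
The first identity follows by differentiating $x(-t)=X(v(\cdot-t))$ at $t=0$. The second holds for every small $x$ and follows by differentiating $O(x(t))=O(x)(\cdot+t)$ along a free trajectory. The third follows from the variation-of-constants formula for $DX(v)$.

With the regular map $R(v)=DO(X(v))g(X(v))$, we obtain
$$\partial_t\Gamma(v)=D\Gamma(v)\partial_tv-R(v)[v]_0,\qquad [\Gamma(v)]_0=h(X(v)).\tag{17}$$

Sobolev estimates for singular vectors also underlie linear BT in infinite dimensions [20]. We need the following nonlinear version.

**Lemma 2.** *Under Assumptions 1 and 2:*

*(i) $\bar\Gamma$ and $T$ are regular maps from $H^1$ to the bounded operators between the corresponding $H^1$ spaces.*

*(ii) $\|V\|_{H^1}\lesssim1$.*

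*(iii) For $i\le r$, the operator $\sigma_i^2-T_0$ has an inverse of norm $\lesssim1$ on $H^1\cap\ker V^\top$.*

*Proof.* By (17), $\Gamma$ is regular from $H^1$ to $H^1$. Hence $D\Gamma$ and $\bar\Gamma$ are regular as operators on $H^1$.

For the adjoint, differentiate (17) in a direction $\xi\in C_c^\infty(-\infty,0)$, pair with $y\in H^1$, and integrate by parts:
$$-\langle D\Gamma^\top y,\partial_t\xi\rangle=\langle\partial_ty,D\Gamma\xi\rangle+[y]_0^\top D(h\circ X)\xi+\big\langle y,\,D^2\Gamma[\partial_tv,\xi]-(DR\,\xi)[v]_0\big\rangle.$$
The right side is a functional of $\xi\in L_2$ with norm $\lesssim\|y\|_{H^1}$, and it depends regularly on $v\in H^1$. It represents $\partial_t(D\Gamma^\top y)$. This proves (i).

At $v=0$, these formulas and (16) give
$$\|\partial_tT_0\xi-T_0\partial_t\xi\|\lesssim|[\xi]_0|+\|\xi\|,\qquad |[T_0\xi]_0|\lesssim\|\xi\|.$$
Suppose $(\sigma_i^2-T_0)\xi=\psi\in H^1$. The range of $T_0$ consists of functions $B^\top e^{-A^\top t}\lambda$, so $\xi\in H^1$. The two inequalities bound first $|[\xi]_0|$ and then $\|(\sigma_i^2-T_0)\partial_t\xi\|$ by $C_K(\|\psi\|_{H^1}+\|\xi\|)$. Since $\sigma_i^2-\sigma_{r+1}^2\ge K^{-2}$,
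$$\|(I-VV^\top)\partial_t\xi\|\lesssim\|\psi\|_{H^1}+\|\xi\|.$$

It remains to bound $V^\top\partial_t\xi$. Put $W=DO(0)^\top\Gamma_1V\Sigma^{-2}$, so that $X_1^\top W=V$. In input-normal coordinates, the linear BT has state matrix
$$\hat A=W^\top AX_1V=\Sigma^{-1/2}A_r\Sigma^{1/2}.$$
The linearization of (16) gives $V^\top\partial_tV=\hat A+[V]_0^\top[V]_0$, which has norm $\lesssim1$. Taking $\xi$ to be a column of $V$ and $\psi=0$ proves (ii).

If $\xi,\psi\in\ker V^\top$, then $\|\xi\|\lesssim\|\psi\|$ and $V^\top\partial_t\xi=[V]_0^\top[\xi]_0-(\partial_tV)^\top\xi$. This proves (iii). ∎

*Proof of Theorem 1.* Write $N=V+Y$ with $V^\top Y=0$. Equation (8) forces $\Lambda=V^\top T(Nz)N$ and is then equivalent to
$$Y\Sigma^2-T_0Y=(I-NV^\top)\big(T(Nz)-T_0\big)N.\tag{18}$$
The right side vanishes at $z=0$. By Lemma 2, there is a unique small solution $Y(z)$, regular with values in $H^1$.

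Hence $\iota$ and $S$ are regular with values in $H^1$, and $\Phi,\Psi,M,\Lambda$ are regular. Since $M(0)=\Lambda(0)=\Sigma^2$, so are $M^{-1}$ and $\Lambda^{-1}$. By (16),
$$f(\Phi)=DX(\iota)\partial_t\iota-g(\Phi)[\iota]_0$$
is regular as well. Thus the maps (10) are regular. The definitions also give
$$S(z)z=\Gamma(\iota(z)),\qquad DX(\iota)^\top\Psi=N\Lambda.\tag{19}$$

*(a)* The maps $N,\iota,S$ are defined from $\Gamma$ and $V$, and $V$ is unique up to an orthogonal factor. Furthermore,
$$M=S^\top D(\Gamma\circ\iota),\quad \Psi^\top f(\Phi)=S^\top\partial_t\Gamma(\iota),\quad \Psi^\top g(\Phi)=S^\top R(\iota),\quad \hat h=[\Gamma(\iota)]_0.$$
Equation (17) determines the continuous map $R$ from $\Gamma$, because $[v]_0$ can be prescribed by an arbitrarily small $L_2$ change of $v$. Finally, $D\Phi(0)=X_1V$ and $M(0)^{-1}\Psi(0)^\top=W^\top$, which is the linear BT projection.

*(b)* Put $\lambda(z)=\Psi\Lambda^{-1}z$. By (19), $\nabla\mathcal E^+(\Phi)=\Psi z$ and $\iota=DX(\iota)^\top\lambda$. Therefore $\nabla\hat{\mathcal E}^+=M^\top z$ and $\nabla\hat{\mathcal E}^-=M^\top\Lambda^{-1}z$. The first formula gives
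$$(\nabla\hat{\mathcal E}^+)^\top\hat f=\nabla\mathcal E^+(\Phi)^\top f(\Phi)=-\tfrac12|\hat h|^2.$$
By (16), $g^\top\lambda=[\iota]_0$ and $\lambda^\top(f+g[\iota]_0)=\langle\iota,\partial_t\iota\rangle=\frac12|[\iota]_0|^2$. The second formula therefore gives
$$(\nabla\hat{\mathcal E}^-)^\top(\hat f+\hat gu)=\lambda^\top(f+gu)=[\iota]_0^\top u-\tfrac12|[\iota]_0|^2\le\tfrac12|u|^2.\tag{20}$$
These are (4) and (3) for the ROM. The stability conditions hold because $\hat A$ is Hurwitz and the quadratic part of (3) reads $-\hat A-\hat g(0)\hat g(0)^\top=\hat A^\top$.

*(c)* By (5), $\nabla\mathcal E^-(\Phi(z))=\lambda(z)$ for small $z$. Both energy gradients at $\Phi(z)$ thus lie in the range of $\Psi(z)$.

Let $Z_0$ complete $X_1V$ to an input-normal/output-diagonal basis of the linearization. Introduce coordinates $\zeta=(z,\tilde z)$ by
$$x=\Phi(z)+(I-D\Phi\,M^{-1}\Psi^\top)Z_0\tilde z.$$
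Truncation in these coordinates gives (10). The energies have quadratic parts $\frac12\sum\zeta_i^2$ and $\frac12\sum\sigma_i^2\zeta_i^2$, and they have no terms of degree one in $\tilde z$. We must remove the monomials of degree at least one in $z$ and at least two in $\tilde z$.

Let $\mathcal W$ be the Banach algebra of power series with summable coefficients, and let $\mathcal W_0$ be the closed span of those monomials. For each such monomial $\zeta^\nu$, fix $i\le r<j$ with $\nu_i,\nu_j>0$, and set
$$\mathcal R(a\zeta^\nu,b\zeta^\nu)=c_1\zeta^{\nu-e_i}e_i+c_2\zeta^{\nu-e_j}e_j,\qquad c_1+c_2=a,\quad \sigma_i^2c_1+\sigma_j^2c_2=b.$$
This is the elimination step of [9]. Because of the gap, it defines a bounded linear map $\mathcal R:\mathcal W_0^2\to\mathcal W^n$.

Put $\mathcal E^\pm_t(\zeta)=t^{-2}\mathcal E^\pm(t\zeta)$. Let $\mathcal F(t,\omega)$ be the $\mathcal W_0^2$ part of $(\mathcal E_t^-,\mathcal E_t^+)\circ(\mathrm{id}+\mathcal R\omega)$. This map is analytic near $(0,0)$, with $\mathcal F(0,0)=0$ and $\partial_\omega\mathcal F(0,0)=I$. Hence $\mathcal F(t,\omega)=0$ has a solution for small $t>0$.

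The resulting change of coordinates is tangent to the identity. It alters $z$ by $O(|\tilde z|^2)$ and $\tilde z$ by $O(|\tilde z|)$. It therefore creates no terms of degree one in $\tilde z$ and leaves the truncated system unchanged. This proves (6).

If the $\sigma_i$ are distinct, apply the same argument within each block to all monomials of degree at least three that involve two different variables. A reparametrization of each coordinate axis then gives the input-normal/output-diagonal form. ∎

### C. Proof of Theorem 2

Throughout, $\rho_0\le1$ is small enough in terms of $K$. The $z$-derivative of (11) at the origin is $-\Sigma^2$, so $\varpi$ and $\pi$ are regular, and
$$D\varpi(y)=\tilde M(y)^{-1}S(\varpi(y))^\top\tag{21}$$
with $\tilde M^{-1}$ regular.

By (19), $\pi\circ\Phi=\mathrm{id}$ and $\tilde M(\Gamma(\iota(z)))=M(z)$. Hence $D\pi(\Phi)=M^{-1}\Psi^\top$, so that $\hat f=(D\pi f)\circ\Phi$ and $\hat g=(D\pi\,g)\circ\Phi$. The map $D\pi\,g$ is regular. So is $D\pi f$, since (16) and an integration by parts give
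$$D\pi(x)f(x)=-\tilde M^{-1}\big([S]_0^\top h(x)+(\partial_tS)^\top O(x)\big),\qquad S=S(\pi(x)).$$

On past inputs we use the coordinates
$$z=\varpi(\Gamma(v)),\qquad q=(I-VV^\top)(v-\iota(z)).$$
Their derivative at zero is the isometry $(V^\top,I-VV^\top)$. They thus have a regular inverse $v=U(z,q)$, and $U(z,0)=\iota(z)$. Define
$$G(z,q,w)=O(X(U(z,q)),w),\qquad \Delta(z,q,w)=G(z,q,w)-G(z,0,w),$$
$$\mathcal D=\{(z,q,w):\|U(z,q)\|^2+\|w\|^2\le\rho^2\}.$$
Then $\varpi(G(z,q,0))=z$ and $\sup_{\mathcal D}\|\Delta\|=\rho\,\theta_r$.

**Lemma 3.** *The set $\mathcal D$ is convex and lies between the balls of radii $\rho/2$ and $2\rho$. If $(z,q,w)\in\mathcal D$, then $(z,tq,t'w)\in\mathcal D$ for all $t,t'\in[0,1]$.*

*Proof.* The function $\|U\|^2$ has Hessian $2I$ at zero and third derivative $\lesssim1$. It is therefore convex on a ball of radius $c_K$, which gives the first statement (compare [21]).

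By (19), $D(\varpi\circ\Gamma)(\iota(z))=M^{-1}\Lambda^\top N^\top$. The range of $\partial_qU(z,0)$ lies in the kernel of this operator, so it is orthogonal to $\iota(z)=Nz$. Thus $q=0$ minimizes the convex function $\|U(z,\cdot)\|^2$, and the second statement follows. ∎

The lower bound uses the Borsuk-Ulam theorem, as in the theory of nonlinear widths [22].

**Lemma 4.** $\theta_r\lesssim\varepsilon_r$.

*Proof.* Take an $r$-state model with error at most $\varepsilon$, where $\varepsilon>0$. Let $C_0\lesssim1$ be a Lipschitz constant for $\varpi$, with $C_0\ge1$, and put $\alpha=4C_0\varepsilon$. We may assume $\alpha<1$, since $\theta_r\lesssim1$.

Fix $(z,q,w)\in\mathcal D$ and let $(z',q',w')=(1-\alpha)(z,q,w)$. By Lemma 3,
$$\big(z'+a,\tfrac{1+t}2q',w'\big)\in\mathcal D\qquad\text{for }|a|\le\alpha\rho/2,\ |t|\le1.$$
Restrict $U(z'+a,\frac{1+t}2q')$ to $[-t_0,0]$, shift it to $[0,t_0]$, and feed it to the model. The state at time $t_0$ is a continuous function of $(a,t)$ with values in $\mathbb R^r$.

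The boundary of the cylinder of pairs $(a,t)$ is a symmetric $r$-sphere. By the Borsuk-Ulam theorem, two boundary points $\pm(a,t)$ give the same state. Under a common continuation $\omega\in\{0,w'\}$, the model has the same future output for both, so the true future outputs differ by at most $2\varepsilon\rho$. Letting $t_0\to\infty$ along a subsequence, we obtain a boundary point with
$$\big\|G(z'+a,\tfrac{1+t}2q',\omega)-G(z'-a,\tfrac{1-t}2q',\omega)\big\|\le2\varepsilon\rho,\qquad\omega\in\{0,w'\}.$$

For $\omega=0$, applying $\varpi$ gives $|a|\le C_0\varepsilon\rho=\alpha\rho/4$. Hence $|t|=1$. For $\omega=w'$, the Lipschitz bound on $G$ now gives $\|\Delta(z',q',w')\|\lesssim\varepsilon\rho$. Passing to $(z,q,w)$ changes $\Delta$ by $\lesssim\alpha\rho$. ∎

For the upper bound, fix any $s>0$ with $s\ge\theta_r$, and put $L=\log(e+1/s)$.

**Lemma 5.** *On $\mathcal D$,*
$$\|\partial_qG\|\lesssim sL^2,\qquad \|\partial_w\partial_qG\|\lesssim sL^4/\rho.\tag{22}$$

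*Proof.* Let $\Delta_d$ be the Taylor polynomial of the regular map $\Delta$ of degree $d=\lceil2L\rceil$. On the complex ball of radius $4\rho$, the remainder is $\lesssim2^{-d}\rho\le s\rho$. By Cauchy's estimates, its first two derivatives on $\mathcal D$ are $\lesssim s$ and $\lesssim s/\rho$. Also $\|\Delta_d\|\lesssim s\rho$ on $\mathcal D$.

Let $\mathcal P$ be a vector-valued polynomial of degree at most $d$, let $\xi\in\mathcal D$, and let $\xi'$ be a unit vector. The segments from $\xi$ to $\pm\rho\xi'/2$ lie in $\mathcal D$. Markov's inequality on these segments gives
$$\|D\mathcal P(\xi)(\pm\rho\xi'/2-\xi)\|\le2d^2\sup_{\mathcal D}\|\mathcal P\|.$$
Subtracting, $\|D\mathcal P(\xi)\|\le4d^2\rho^{-1}\sup_{\mathcal D}\|\mathcal P\|$. Apply this to $\Delta_d$ and then to $D\Delta_d$, and note that $\partial_q\Delta=\partial_qG$. ∎

*Proof of Theorem 2.* The number $\theta_r$ controls one projection, whereas the ROM projects at every instant. We bridge the two by dyadic refinement, in the manner of the sewing lemma [23].

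Fix $u$ with $\|u\|\le\rho$, and let $z(t)$ be the ROM trajectory. Since $z=V^\top\iota(z)$, inequality (20) gives
$$|z(t)|^2\le\|\iota(z(t))\|^2\le\int_0^t|u|^2.\tag{23}$$
The trajectory therefore exists for all time. From $\dot z=\hat Az+O(|z|^2+|u|)$ and Assumption 2, we get $\|z\|\lesssim\rho\|z\|+\|u\|$ on every finite horizon. Hence $\|z\|\lesssim\|u\|$.

Let $x_a$ be the solution of (1) with input $u$ and $x_a(a)=\Phi(z(a))$, and let $y_a$ be its output. Thus $y_0=y$. For $I=[a,b]$ with $|I|\le1$, define
$$\delta(I)=z(b)-\pi(x_a(b)),\qquad E(I)^2=\int_I(|u|^2+|z|^2),\qquad \nu(I)^2=|I|+\rho^{-2}\int_I|u|^2.$$
Note that $\nu(I)^2\le2$ and $\int_I(1+|u|)\le2|I|^{1/2}$.

*Step 1: Short intervals.* Because $f\circ\Phi$ is regular, $\Phi(z(t))$ solves (1) with a residual $\lesssim|z|+|u|$. By (15),
$$|x_a(t)-\Phi(z(t))|\lesssim|I|^{1/2}E(I),\qquad t\in I.\tag{24}$$
The derivatives of $z(t)$ and $\pi(x_a(t))$ are the values of $D\pi f+D\pi\,gu$ at these two points. Integrating their difference gives
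$$|\delta(I)|\lesssim|I|E(I)\le|I|^{1/2}\nu(I)E(I).\tag{25}$$

*Step 2: One projection.* We have $x_a(b)=X(v)$, where $v$ consists of $\iota(z(a))$ followed by $u|_I$, shifted to end at time zero. In coordinates, $v=U(z(b)-\delta(I),q_I)$. The coordinate $q$ vanishes at $\iota(z(a))$, and $\|\iota(z)\|_{H^1}\lesssim|z|$. Therefore
$$\|q_I\|\lesssim\|v-\iota(z(a))\|\lesssim|I|^{1/2}|z(a)|+\|u\|_{L_2(I)}\lesssim E(I),$$
where the last step uses $|\dot z|\lesssim|z|+|u|$.

By (23), the point $(z(b)-\delta(I),q_I,u(b+\cdot))$ lies in $\mathcal D$. The value of $G$ there is $y_a(b+\cdot)$, and its value at $(z(b),0,u(b+\cdot))$ is $y_b(b+\cdot)$. Lemmas 3 and 5 give
$$\|y_b-y_a\|_{L_2(b,\infty)}\lesssim|\delta(I)|+sL^2E(I).\tag{26}$$

*Step 3: Halving.* Split $I$ into $I'=[a,a']$ and $I''=[a',b]$, each of length $\ell$. Let $w$ equal $u(a'+\cdot)$ on $[0,\ell]$ and zero afterwards, and let $\tau$ be the left shift by $\ell$. Put
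$$\Theta(z,q)=\varpi(\tau G(z,q,w)).$$
This is the value of $\pi$ at the state reached from $X(U(z,q))$ after time $\ell$. With $z_1=z(a')-\delta(I')$,
$$\delta(I)-\delta(I'')=\big[\Theta(z(a'),0)-\Theta(z_1,0)\big]+\big[\Theta(z_1,0)-\Theta(z_1,q_{I'})\big].$$

The difference $\Theta(z,q)-z$ is the integral of $D\pi f+D\pi\,gw$ over $[0,\ell]$. It is holomorphic and $\lesssim\ell^{1/2}$ on a ball of radius $c_K$. By Cauchy's estimate, the first bracket has norm at most $(1+C_K\ell^{1/2})|\delta(I')|$.

For the second bracket, differentiating $\varpi(G(z,q,0))=z$ gives $S(z)^\top\partial_qG(z,q,0)=0$. Combining this with (21),
$$\tilde M\,\partial_q\Theta=S(\Theta)^\top\tau\big[\partial_qG(z,q,w)-\partial_qG(z,q,0)\big]+\big[\tau^\top S(\Theta)-S(z)\big]^\top\partial_qG(z,q,0).$$
Since $S$ is regular in $H^1$ and $|\Theta-z|\lesssim\ell^{1/2}$, we have $\|\tau^\top S(\Theta)-S(z)\|\lesssim\ell^{1/2}$. By Step 2 and Lemma 3, the points $(z_1,tq_{I'},t'w)$ with $t,t'\in[0,1]$ lie in $\mathcal D$. On the segment from $(z_1,0)$ to $(z_1,q_{I'})$, the bounds (22) thus give
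$$\|\partial_q\Theta\|\lesssim sL^4\big(\|w\|/\rho+\ell^{1/2}\big)\lesssim sL^4\nu(I).$$
Altogether,
$$|\delta(I)|\le(1+C_K|I|^{1/2})|\delta(I')|+|\delta(I'')|+C_KsL^4\nu(I)E(I).$$

Let $D_j$ be the least constant such that $|\delta(I)|\le D_j\nu(I)E(I)$ for all dyadic intervals of length $2^{-j}$. Both $\nu^2$ and $E^2$ are additive, so the Cauchy-Schwarz inequality gives $\nu(I')E(I')+\nu(I'')E(I'')\le\nu(I)E(I)$. Hence
$$D_j\le(1+C_K2^{-j/2})D_{j+1}+C_KsL^4.$$
Put $J=\lceil3L\rceil$. By (25), $D_J\lesssim2^{-J/2}\le s$. The product of the factors $1+C_K2^{-j/2}$ is $\lesssim1$, so $D_j\lesssim sL^5$ for $0\le j\le J$. For dyadic intervals of these lengths, (26) becomes
$$\|y_b-y_a\|_{L_2(b,\infty)}\lesssim sL^5E([a,b]).\tag{27}$$

*Step 4: Summation.* Let $y^{(j)}$ equal $y_a$ on each dyadic interval $[a,a+2^{-j})$. On such an interval, $y^{(j+1)}-y^{(j)}$ vanishes on the first half and equals $y_{a'}-y_a$ on the second. Summing the squares of (27) gives
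$$\|y^{(j+1)}-y^{(j)}\|\lesssim sL^5\|u\|,\qquad j<J.$$
By (24), $\|\hat y-y^{(J)}\|\lesssim2^{-J}\|u\|$. Thus $\|\hat y-y^{(0)}\|\lesssim sL^6\|u\|$.

On $[i,i+1)$ we have $y^{(0)}-y=\sum_{k<i}(y_{k+1}-y_k)$. By (27), (24), and (15), the $k$th term has norm
$$\lesssim\min\{sL^5,e^{-(i-k)/(2K)}\}\,E([k,k+1])$$
on that interval. These minima sum over $i-k$ to $\lesssim sL^6$. Young's convolution inequality gives $\|y^{(0)}-y\|\lesssim sL^6\|u\|$.

We have shown that $\hat\varepsilon_r\lesssim s\log^6(e+1/s)$ for every $s>\theta_r$. Letting $s\downarrow\theta_r$ and using Lemma 4 proves (13). Letting $s\downarrow C_K\varepsilon_r$, with $C_K\ge1$ from Lemma 4, proves (14). ∎

**Remark 1.** At least one logarithm is needed in (13). Take $r=1$ and the transfer function
$$\operatorname{diag}\Big(\frac1{s+1},\ \sum_{j=1}^J\frac{4^{j-J}}{s+4^j}\Big).$$
Its symmetric diagonal realization satisfies the assumptions with one $K$ for all $J\ge2$. The Gramians of the second channel have entries at most $4^{-J}2^{-|i-j|}$, so $\theta_1=\sigma_2\le3\cdot4^{-J}$. The ROM discards that channel and has error $J4^{-J}$. We do not claim that the exponent six is sharp.

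### D. Extension to $\mathcal H_\infty$ Balancing

Let $\gamma>1$, so that $0<\eta<1$. Following [4], [5], we pass to the normalized coprime factor system
$$\dot x=f+g\,(u_\star+u'),\qquad y'=(h,\ \eta^{-1/2}u_\star),\qquad u_\star=-\eta g^\top\nabla\mathcal E^+_\gamma.\tag{28}$$

**Corollary 1.** *In Assumption 1, replace the bound on $e^{At}$ by the following condition. The equation*
$$A^\top W_2+W_2A+C^\top C-\eta W_2BB^\top W_2=0$$
*has a symmetric solution with $\|W_2\|\le K$ and $\|e^{A_ct}\|\le Ke^{-t/K}$, where $A_c=A-\eta BB^\top W_2$. Suppose also that (28) satisfies Assumption 2.*

*Then Theorems 1 and 2 hold for (28), with constants depending only on $K$. Its canonical ROM is the coprime factor system of the reduced plant obtained by using the same $\Phi,\Psi$ in (10). If $(A,B)$ is controllable, that plant is a balanced truncation for $\mathcal E_\gamma^\pm$.*

*Proof.* The graph of $\nabla\mathcal E_\gamma^+$ is the stable manifold of the Hamiltonian system of (4) [24]. Writing the costate as $W_2x+\xi$ puts that system in the form
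$$\dot x=A_cx-\eta BB^\top\xi+n_1,\qquad \dot\xi=-A_c^\top\xi+n_2,$$
where $n_1,n_2$ are regular and vanish to second order. Integrate the first equation forward from $x(0)$ and the second backward from infinity. The linearized integral equations are triangular, with inverse of norm $\lesssim1$ on $L_2\cap L_\infty$. Hence $\nabla\mathcal E^+_\gamma$ is regular, and (28) satisfies Assumption 1 with a constant $C_K$.

Substitution in (3) and (4) shows that the future energy of (28) is $\mathcal E_\gamma^+$. In the controllable case, its past energy is $\mathcal E_\gamma^-+\eta\mathcal E_\gamma^+$, so coordinates that split these two functions split $\mathcal E_\gamma^\pm$.

Finally, $\nabla\mathcal E_\gamma^+(\Phi)=\Psi z$. It follows that $\mathcal E_\gamma^+\circ\Phi$ solves (4) for the reduced plant, with the stabilizing feedback $u_\star\circ\Phi$. ∎

### E. Computational Complexity Analysis

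Equation (18) can be solved one degree at a time, as in Al'brekht's method, but the series has $r$ variables instead of $n$.

**Algorithm 1** (Degree-$d$ approximation of the canonical ROM).

1. Compute $V$ and $\Sigma$ by linear BT.
2. For $k=1,\dots,d-1$, form the degree-$k$ part of the right side of (18). Solve for the degree-$k$ coefficients of $Y$, using $\sigma_i^2-T_0$ in column $i$.
3. Expand (9) and (10) to obtain $\hat f,\hat h$ through degree $d$ and $\hat g$ through degree $d-1$.

**Proposition 1.** *Under Assumptions 1 and 2, Steps 2 and 3 require $O\big(dr\binom{r+d}{d}\big)$ linear problems. Each is a simulation with state matrix $A$ or $A^\top$, or a solve with some $\sigma_i^2-T_0$. For $\rho\le c_K$, the resulting polynomial ROM has error at most $\hat\varepsilon_r(\rho)+(C_K\rho)^d$.*

*Proof.* Since $T(Nz)-T_0$ vanishes at $z=0$, the degree-$k$ part of the right side of (18) involves only lower coefficients of $Y$. The degree-$k$ part of $D\Gamma(t\iota)N$ has degree at most $k$ in $t$, so $d$ quadrature nodes evaluate (7) exactly.

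Each node needs one state trajectory and $r$ variational trajectories. In addition, $r$ adjoint trajectories are needed. Every Taylor coefficient of these trajectories solves a linear equation with matrix $A$ or $A^\top$, and there are at most $\binom{r+d}{d}$ monomials. This gives the count.

By (23) and Cauchy's estimates, the discarded terms leave residuals of $L_2$ norm at most $(C_K\rho)^d\|u\|$ in the state and output equations. The contraction estimate of Lemma 1, applied to the ROM, transfers this bound to the output. ∎

The count is independent of $n$. It does not include time discretization or the cost of evaluating the forcing terms.

## IV. Illustrative Examples

### A. Other Balanced Truncations Need Not Be Near-Optimal

Consider $\dot x_i=-x_i/2+u_i$ and $y_i=\sigma_ix_i$, with $(\sigma_1,\sigma_2,\sigma_3)=(2,1,\delta)$ and $\delta>0$ small. The energies are $\frac12|x|^2$ and $\frac12\sum\sigma_i^2x_i^2$. The canonical ROM of order two drops $x_3$ and has error $2\delta$.

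The time-one flow of the vector field $\nabla\mathcal E^-\times\nabla\mathcal E^+$ preserves both energies, so it is another input-normal/output-diagonal transformation. In its coordinates,
$$\zeta_1=x_1+(1-\delta^2)x_2x_3+O(|x|^3).$$
Setting $\zeta_3=0$ leaves the term $(1-\delta^2)\zeta_2u_3$ in $\dot\zeta_1$. Uniformly in $\delta$, the first output is then wrong by
$$2(1-\delta^2)\,e^{-t/2}*(x_2u_3)+O(\|u\|^3).$$
For fixed small $\rho$, the error of this balanced truncation stays bounded away from zero as $\delta\to0$. Thus (14) depends on the choice made in (8).

### B. Singular Value Functions Do Not Bound the Error

Consider
$$\dot x_1=-x_1+u+x_2u,\qquad\dot x_2=-2x_2+u,\qquad y=x_1+\delta x_2.$$
The past energy is independent of $\delta$ and comparable to $|x|^2$, while $\mathcal E^+(0,x_2)=\delta^2x_2^2/8$. The second singular value function records the minima of $(\mathcal E^+/\mathcal E^-)^{1/2}$ on the level sets of $\mathcal E^-$. It is therefore $O(\delta)$ on a fixed neighborhood.

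For $\delta=0$ and $r=1$, we have $O(x)=e^{-t}x_1$, so $\Phi\circ\pi$ preserves $x_1$. The reachable set has interior points, so this map changes $x_2$ at some of them. Any $w\ne0$ reveals the change in the output. Hence $\theta_1(\rho)>0$, and $\varepsilon_1(\rho)>0$ by (13).

Restoring $\delta$ changes $\varepsilon_1$ by at most $|\delta|/2$. The neglected singular value function thus tends to zero while the error of every first-order model stays bounded below. This is why (12) includes future inputs.

### C. Comparison with Linear Projection

By (14), linear projections, including those based on algebraic Gramians, cannot improve on the canonical ROM by more than the stated factor. No converse holds.

The system $\dot x_1=-x_1+u$, $\dot x_2=-2x_2+2x_1u$, $y=x$ satisfies $x_2=x_1^2$. Hence $\varepsilon_1=0$, and the canonical first-order ROM is exact for small inputs. A linear projection onto one state confines the output to a line and cannot be exact.

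## V. The Past Energy of a High-Dimensional Model Problem

### A. A Curvature Obstruction

Let $(A,B)$ be controllable, with Gramian $P=X_1X_1^\top$ and smallest Gramian eigenvalue $\lambda_{\min}$. Define
$$\chi=\sup\big\{|P^{-1/2}D^2X(0)[v,v]|:\ \|v\|=1,\ X_1v=0\big\}.$$
This number is large when the nonlinearity reaches directions that the linearization can barely reach. Let $\mathcal E_d^-$ be the Taylor polynomial of $\mathcal E^-$ of degree $d\ge2$, which is the approximation computed in [11].

**Theorem 3.** *Let Assumption 1 hold, let $(A,B)$ be controllable, and let $0<\rho\le c_K$. Suppose that*
$$|\mathcal E_d^-(X(v))-\mathcal E^-(X(v))|\le\rho^2\quad\text{for all }\|v\|\le\rho.\tag{29}$$
*Then $\rho\chi\le C_Kd^2\log^2(e+1/\lambda_{\min})$.*

Condition (29) is a weak requirement, since $0\le\mathcal E^-\le\rho^2/2$ on these states.

*Proof.* The first equation of (5) has a regular solution $v(\lambda)$, and $X(v(\lambda))=P\lambda+O(|\lambda|^2)$. By contraction, this map has a holomorphic inverse on $|x|<c_K\lambda_{\min}^2$. On that ball, $\mathcal E^-$ is holomorphic and $\lesssim1$. Put $d'=d\log(e+1/\lambda_{\min})$. Cauchy's estimates give $|\mathcal E_d^-(x)|\le e^{C_Kd'}$ for $|x|\le1$.

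Take a unit vector $v\in\ker X_1$, and put $q=D^2X(0)[v,v]$ and $\phi(t)=\mathcal E^-_d(X(tv))$. Since $X(tv)=t^2q/2+O(t^3)$,
$$\phi(t)=\tfrac18\,q^\top P^{-1}q\;t^4+O(t^5).$$
The function $\phi$ is bounded by $e^{C_Kd'}$ on a complex disc of radius $c_K$, and by $3\rho^2/2$ on $[-\rho,\rho]$. For $\rho$ at most half that radius, a Taylor polynomial of $\phi$ of degree between $4$ and $C_Kd'$ is therefore bounded by $5\rho^2/2$ on $[-\rho,\rho]$.

Bernstein's inequality, applied four times on nested intervals, gives $|\phi^{(4)}(0)|\lesssim d'^4\rho^{-2}$. Taking the supremum over $v$ completes the proof. ∎

### B. A Reaction-Diffusion Equation

On $0<\xi<\pi$, with Neumann boundary conditions, consider
$$\partial_tx=\partial_\xi^2x-x+x^2+b\,u,\qquad y=\int_0^\pi b\,x\,d\xi,\qquad b(\xi)=e^{-\xi}.\tag{30}$$
We use the Galerkin discretization on $\{\cos k\xi:0\le k<n\}$ with the $H^1(0,\pi)$ norm.

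**Corollary 2.** *For these discretizations:*

*(a) There are infinitely many $r$ for which Assumptions 1 and 2 hold for all large $n$, with $K$ depending on $r$ but not on $n$.*

*(b) There are absolute constants $c_0,C_0>0$ such that (29) with $\rho\le c_0$ implies $\rho\le C_0d^2e^{-n/11}$.*

*Proof.* Put $\mu_k=1+k^2$ and $\langle x\rangle_k=\int_0^\pi x\cos k\xi\,d\xi$. Then $A=-\operatorname{diag}(\mu_k)$, and
$$\langle b\rangle_k=\frac{1-(-1)^ke^{-\pi}}{1+k^2},\qquad\langle b^2\rangle_k=\frac{2(1-(-1)^ke^{-2\pi})}{4+k^2}.$$

*(a)* The space $H^1$ is a Banach algebra, and the Galerkin projection is orthogonal in it. Assumption 1 thus holds uniformly.

In the $L_2$-orthonormal cosine basis, let $b_k$ be the coefficients of $b$. Both Gramians equal the leading $n\times n$ block of the trace-class matrix $(b_jb_k/(\mu_j+\mu_k))$. The Hankel singular values therefore converge to the eigenvalues of this matrix. It has infinite rank, because Cauchy matrices are nonsingular, so its eigenvalues have infinitely many gaps.

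Linear BT is here an $L_2$-orthogonal projection, so $A_r$ is symmetric and $A_r\preceq-I$. The diagonal of its Lyapunov equation gives $\|A_r\|\le|\operatorname{tr}A_r|\le\|b\|_{L_2}^2/(2\sigma_r)$. This proves (a).

*(b)* It suffices to treat large $n$. Put $n_0=\lfloor n/3\rfloor$, and let $j,k$ range over $n_0,\dots,2n_0$. We construct a linear functional that is almost unreachable for the linearization but detects $F(B)$.

In the Fourier convolution for $\langle b^2\rangle_k$, every term omitted by the discretization has one index of size at least $n$ and the other of size at least $n/3$. Hence $\langle F(B)\rangle_k=\langle b^2\rangle_k+O(n^{-3})$, and
$$\frac{\langle F(B)\rangle_k}{\langle b\rangle_k}=\alpha+(-1)^k\beta+O(1/n),\qquad\alpha\pm\beta=\frac{2(1\mp e^{-2\pi})}{1\mp e^{-\pi}}.$$
In particular, $\beta\ne0$.

Let $w_k=c\prod_{j\ne k}(\mu_j-\mu_k)^{-1}$, with $c>0$ chosen so that $\sum|w_k|=1$. These weights alternate in sign and sum to zero. The functional $\varphi(x)=\sum_kw_k\langle x\rangle_k/\langle b\rangle_k$ therefore satisfies
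$$\|\varphi\|=O(n^2),\qquad|\varphi(F(B))|=|\beta|+O(1/n).$$
By partial fractions, $\varphi(e^{At}B)=\sum w_ke^{-\mu_kt}$ is $c$ times the convolution of the functions $e^{-\mu_kt}$. Young's inequality gives
$$(\varphi P\varphi^\top)^{1/2}\le c\prod_{j>n_0}\mu_j^{-1}=|w_{n_0}|\prod_{j>n_0}\Big(1-\frac{\mu_{n_0}}{\mu_j}\Big)\le(3/4)^{n_0}.$$

Next, take $v=\partial_t\psi$, where $\psi$ is a combination of the first $n+1$ sine modes on $[-t_0,0]$ and vanishes elsewhere. By counting dimensions, we can arrange $X_1v=0$ and $\|v\|=1$. Then $\|\psi\|\ge t_0/(\pi(n+1))$.

An integration by parts shows that the linear response $x_{\rm lin}$ satisfies $\|x_{\rm lin}-B\psi\|=O(t_0n^2)\|\psi\|$. For $t_0n^2\le1$, it follows that
$$q=D^2X(0)[v,v]=2\int_{-t_0}^0e^{-At}F(x_{\rm lin}(t))\,dt=2\|\psi\|^2\big(F(B)+O(t_0n^2)\big).$$
Choose $t_0$ to be a small multiple of $n^{-4}$. Then $|\varphi(q)|\ge|\beta|\|\psi\|^2\gtrsim n^{-10}$. Since $|\varphi(q)|\le(\varphi P\varphi^\top)^{1/2}|P^{-1/2}q|$,
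$$\chi\gtrsim n^{-10}(4/3)^{n/3}.$$

Finally, in the $H^1$-orthonormal basis, $P$ is the $n\times n$ Cauchy matrix $(1/(\mu_j+\mu_k))$ scaled on both sides by the entries of $B$, which are $\gtrsim1/n$. The Cauchy determinant is a positive integer divided by $\prod(\mu_j+\mu_k)\le(2n^2)^{n^2}$. Together with $\|P\|\lesssim1$, this gives $\log(e+1/\lambda_{\min})=O(n^2\log n)$.

Theorem 3 now yields $\rho\lesssim d^2n^{15}(3/4)^{n/3}$. Since $\frac13\log\frac43>\frac1{11}$, part (b) follows. ∎

At a fixed small input amplitude, the Taylor degree needed for the past energy of (30) therefore grows at least exponentially with $n$, if any degree suffices. For the orders in (a), the Taylor series of the canonical ROM and of its own two energy functions converge geometrically on a ball that does not depend on $n$.

## VI. Conclusion

We selected one nonlinear balanced truncation by means of an invariant subspace problem for the Hankel operator. For exponentially stable analytic systems with a singular value gap, this ROM depends only on the input-output map and is defined on a dimension-free ball. For small inputs, its error is within a constant and a logarithmic factor of the best error of any nonlinear model of the same order. The quantity that governs this error is $\theta_r$, which reduces to $\sigma_{r+1}$ for linear systems. The construction avoids the full past energy function, whose Taylor approximations can lose their accuracy exponentially fast under mesh refinement.

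Several questions remain open: the sharp dependence on the gap, the correct power of the logarithm, and the case $\gamma<1$. Mesh-uniform bounds for unbounded terms, such as those of the beam model in [11], will need further estimates. A numerical study of Algorithm 1 is also left to future work.
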